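# The Cost of a Sign: Query Lower Bounds for Hard-Label Sign Recovery on Wide Gaussian Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2026, Tang *et al.* introduced *Normal Alignment*, which recovers the neuron signs of a hard-label ReLU network by voting at dual points. We ask how many label queries *any* sign-recovery method needs. The target is a layer with $n$ neurons, $m$ inputs, Gaussian weights and known signatures.

Suppose that this is the last hidden layer, with Gaussian output weights and a constant number of classes. We prove that recovering even 51% of the signs takes $\Omega(n^2/m)$ queries, for adaptive attackers with unlimited computing power. The bound is tight for two-class networks with one hidden layer when $\log^3n\le m\le n/\log n$.

We then consider an idealized model of voting that supplies arbitrarily many independent Gaussian suffix vectors. For $\log^3n\le m\le n$, every attack in this model needs $\Omega(n^2/(m\log n))$ queries. Normal Alignment, reimplemented with three binary searches per vote, recovers all signs with $O((n^2/m)\log^2n)$ queries in polynomial time. In this model, the number of binary searches per vote can therefore be cut by a factor of order $m$, and no method saves more than a further factor $O(\log^3n)$ in queries.

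## 1 Introduction

Cryptanalytic extraction reconstructs the parameters of a ReLU network from its answers to chosen inputs. The attack of Carlini, Jagielski and Mironov at CRYPTO 2020 [7] first finds each neuron's weight vector up to a scalar, called its *signature*, and then the *sign* of that scalar. At EUROCRYPT 2024, Canales-Martínez *et al.* [4] replaced the exhaustive search over signs by a linear system (*SOE*) and a vote (*Neuron Wiggle*). These attacks read the raw outputs, which is the S5 setting.

**Hard-label extraction.** In the S1 setting, only the predicted class is visible. Chen *et al.* [9] studied this setting at ASIACRYPT 2024. At EUROCRYPT 2025, Carlini *et al.* [6] based an attack on *dual points*, where the decision boundary meets a neuron's critical hyperplane. Hard-label versions of SOE followed [5,20]. Tang *et al.* [20] proposed Normal Alignment, which compares the two decision-facet normals at a dual point with the signature. The cosine method of Ito, Miura and Todo [13] uses a closely related statistic.

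**Existing Lower Bounds and Their Limitations.** These works do not tell us how much room for improvement remains.

- **Counting.** With a constant number of classes, $n$ signs need $\Omega(n)$ labels. We know of no stronger bound for a random layer with known signatures.
- **Other obstacles to extraction.** Ito, Miura and Todo [12] show that rarely switching neurons make the attack of [6] expensive at large depth. Chen *et al.* [8] prove cryptographic hardness of learning specially built networks from queries. Neither result isolates the cost of signs.
- **Knapsack.** Sign recovery resembles subset sum, and Dobkin and Lipton [11] proved a quadratic lower bound for knapsack in linear decision trees (see [16] for nearly matching trees). That bound concerns worst-case decision. Here the instance is random, a solution is planted, and a weak approximation counts as success.

**Our Contributions.** The target layer has $n$ neurons, $m$ inputs, independent Gaussian weights and zero biases, as under Kaiming initialization. Our lower bounds are unconditional. They apply to recovering a $1/2+\varepsilon$ fraction of the signs, for any fixed $\varepsilon>0$.

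1. **A Lower Bound for Gaussian Networks.** The last hidden layer of a $K$-class network with Gaussian output weights needs $\Omega(n^2/m)$ queries for constant $K$, whatever the known earlier layers are (Theorem 1). The theorem also gives a weaker bound for earlier layers followed by a small suffix.
2. **Tightness for Two Classes.** For the architecture $m$-$n$-$2$ with $\log^3n\le m\le n$, all signs can be recovered with $O(n^2/m+n\log n)$ queries and exponential offline work (Theorem 4).
3. **A Lower Bound with Unlimited Independent Votes.** Tang *et al.* analyze a vote by treating the suffix coefficients as independent Gaussians. We give the attacker arbitrarily many such vectors, each available on the whole input space. For $m\ge\log n$, it still needs $\Omega(n^2/(m\log n))$ queries (Theorem 2).
4. **Near-Optimality of Normal Alignment in That Model.** A vote can be computed without recovering either normal. For $\log^3n\le m\le n$, this gives all signs with $O((n^2/m)\log^2n)$ queries (Theorem 3).

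**Table 1.** Label queries for sign recovery on a Gaussian layer, for $\log^3n\le m\le n/\log n$.

| Model | Counting bound | Our lower bound | Our attack | Attack time |
|---|---|---|---|---|
| Gaussian network $m$-$n$-$2$ | $\Omega(n)$ | $\Omega(n^2/m)$ | $O(n^2/m)$ | exponential |
| Independent suffix vectors | $\Omega(n)$ | $\Omega(n^2/(m\log n))$ | $O((n^2/m)\log^2n)$ | polynomial |

For $m=o(\sqrt n)$, the $n$ sign bits of an $m$-$n$-$2$ network thus cost more queries than the network has weights. For $m=\Theta(n)$, our lower bounds add nothing to counting.

**Techniques and Their Sources.** It is known that the signs affect only a linear term [14,18]. We reveal this term, after which a transcript confines the outgoing weights to a convex set. We stop the attack when it first gets lucky, as in Raz's truncated-path argument [19], and bound likelihoods using the slicing theorem of Klartag and Lehec [17]. Gaussian relative entropy is also used in Vempala's lower bound for optimization with membership queries [21].

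Theorem 2 adds a comparison with a Bayesian mixture, in the style of Kakade and Ng [15]. Its rate resembles communication bounds for distributed Gaussian estimation [2]. There, each sample is a noisy observation. Here, a single suffix vector measured accurately enough determines every sign.

## 2 Preliminaries

Logarithms are natural and $n$ is sufficiently large. "With high probability" means with probability $1-o(1)$. We use the following notation:

- $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm;
- $|x|$ and $\mathrm{ReLU}(x)$ are taken entrywise;
- $P_{\mathcal U}$ is the orthogonal projection onto a subspace $\mathcal U$;
- $\gamma$ is the standard Gaussian measure.

### 2.1 Notations and Definitions

**Definition 1 (Gaussian target layer).** The layer computes $\mathrm{ReLU}(Ax)$, where $A\in\mathbb R^{n\times m}$ has independent $N(0,1)$ entries and rows $a_j$. The attacker receives $\widehat A=SA$, where $S=\mathrm{diag}(s)$ and $s\in\{\pm1\}^n$ is uniform and independent of $A$.

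Thus $s$ is independent of $\widehat A$. Our attacks use only the unit signatures $e_j=\widehat A_j/\|\widehat A_j\|$.

**Definition 2 (Network oracle).** Let $W\in\mathbb R^{p\times n}$ be a secret standard Gaussian matrix, independent of $(A,s)$. Fix a partition of $\mathbb R^p$ into $R$ convex Borel sets. On query $x$, the oracle names the set containing $W\,\mathrm{ReLU}(Ax)$.

For the last hidden layer of a $K$-class network, this is the hard-label oracle with $p=R=K$. If a fixed suffix with $h$ ReLU neurons follows $W$, partition by activation pattern and class. This gives $R\le K2^h$ and an oracle at least as informative as the label.

**Definition 3 (Independent-suffix oracle).** Let $w_1,w_2,\ldots$ be secret independent $N(0,I_n)$ vectors, independent of $(A,s)$. On query $(q,x)$, the oracle says whether $\langle w_q,\mathrm{ReLU}(Ax)\rangle>0$.

This combines the Gaussian assumption of [20, Propositions 1 and 2] with an unlimited supply of independent draws. Any finite number $N$ of these vectors is realized by a two-class ReLU network. Pass one extra input $t$ through a known neuron and use the margin
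$$\max_{q\le N}\ \min\bigl\{\langle w_q,\mathrm{ReLU}(Ax)\rangle,\ \tfrac12-|\mathrm{ReLU}(t)-q|\bigr\}.$$
Setting $t=q$ answers the query $(q,x)$, and every label depends on at most one $w_q$.

We use three published facts.

- **(F1)** [10, Theorem II.13]. An $N\times m$ standard Gaussian matrix has norm at most $\sqrt N+\sqrt m+t$, except with probability $e^{-t^2/2}$. For $N\ge m$, its least singular value is at least $\sqrt N-\sqrt m-t$, with the same exceptional probability.
- **(F2)** [1, Theorem 6.10]. If $F$ is convex and $\Lambda$-Lipschitz, and $\xi$ has independent entries in $[-1,1]$, then $\Pr[F(\xi)>\mathbb EF+t]\le e^{-t^2/(8\Lambda^2)}$.
- **(F3)** [17], extended from convex bodies to densities as in [3, Chapter 2]. A log-concave density on $\mathbb R^M$ with covariance $\Sigma$ is everywhere at most $C^M(\det\Sigma)^{-1/2}$, for an absolute constant $C$.

### 2.2 Extraction Goal and Assumptions

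**Extraction Goal.** An attack is *$\varepsilon$-successful* if its output agrees with $s$ in at least $(1/2+\varepsilon)n$ positions. Probabilities are over the weights, the signs and the attacker's coins.

**Assumptions.**

- **Direct access.** The attacker adaptively chooses any $x\in\mathbb R^m$. A known prefix, independent of the weights above, only restricts this choice. The lower bounds therefore hold behind any such prefix.
- **Exact arithmetic.** Inputs are real vectors and the oracle makes no errors.
- **All labels count.** Queries spent on finding dual points or normals are included, even if they were made during signature recovery.

## 3 Existing Sign Recovery Methods and Their Query Costs

**Normal Alignment [20].** Let $f(x)=\langle w,\mathrm{ReLU}(Ax)\rangle$, and write $D_\delta f$ for its one-sided derivative in direction $\delta$. At a dual point of neuron $j$, Normal Alignment votes that the active side is the one whose unit normal has the larger absolute inner product with $e_j$.

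Outside degenerate cases of probability zero, this is the side with the longer gradient [20, Proposition 4]. The two gradients differ by a multiple of $e_j$. Hence the vote is for $s_j=+1$ exactly when
$$|D_{e_j}f|>|D_{-e_j}f|.\tag{1}$$
The implementation in [20] recovers both normals, which takes at least $2(m-1)$ binary searches per vote.

**Exact Methods.** SOE and its extensions [4,5,20] solve linear systems within a region of constant suffix coefficients. Enumeration can then be applied to the signs that remain. A general lower bound must cover these methods, so it cannot rest on the weakness of individual votes.

Indeed, with exact raw outputs and $m\le n$, a single $w$ reveals all signs after $O(n)$ queries. Second differences give the size of each kink, $f(x)-f(-x)$ gives the linear term, and almost surely only one sign vector fits them (see Theorem 4). We must show that neither many coarse measurements, nor a few precise ones, nor any adaptive mixture of the two is cheap in labels.

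## 4 Query Lower Bounds via Convex Cells

We may assume that the attacker is deterministic and makes exactly $Q$ queries. Given $\widehat A$, it has at most $R^Q$ possible outputs, where $R=2$ for Definition 3. Hoeffding's inequality gives the counting bound
$$\Pr[\varepsilon\text{-success}]\le R^Qe^{-2\varepsilon^2n}.\tag{2}$$

### 4.1 Separating the Signs from the Transcript

For $m\le n$, put $G=\widehat A(\widehat A^\top\widehat A)^{-1/2}$, with rows $g_j$. Its columns are orthonormal. After a known change of input coordinates, the layer computes $\mathrm{ReLU}(SGx)$, and
$$2W\,\mathrm{ReLU}(SGx)=W|Gx|+L^\top x,\qquad L=G^\top SW^\top.\tag{3}$$

For every $s$, the matrix $L$ is standard Gaussian. It is therefore independent of $s$, and we give it to the attacker. Given $L$, a transcript says exactly that $W^\top$ lies in a certain convex *cell*, whose definition does not involve $s$. The likelihood of $s$ is the conditional Gaussian measure of this cell on the affine space $G^\top SW^\top=L$.

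We first show that a random sign pattern moves the columns of $G$ away from any given small subspace.

**Proposition 1 (Avoiding a subspace).** *For each $\theta\in(0,1)$ there are $\alpha,\beta>0$ such that, if $pm\le\alpha n$, the following holds with probability at least $1-e^{-\beta n}$ over $\widehat A$. For every subspace $\mathcal U\subseteq\mathbb R^{n\times p}$ of dimension at most $\alpha n$, and every random vector $\xi$ with independent symmetric entries in $[-1,1]$,*
$$\Pr_\xi\Bigl[\max_{X\in\mathbb R^{m\times p},\,\|X\|_F=1}\|P_{\mathcal U}(\mathrm{diag}(\xi)GX)\|_F>\theta\Bigr]\le e^{-\beta n}.$$

*Proof.* Let $\delta\le1/16$ and $\alpha\le\delta$. By (F1) and a union bound, two properties hold except with probability $e^{-\Omega(n)}$. The least singular value of $\widehat A$ is at least $\sqrt n/2$. Every submatrix with at most $\delta n$ rows has norm at most $2\sqrt{\delta n}+2\sqrt{\delta n\log(e/\delta)}$. Fix $\delta=\delta(\theta)$ so small that the corresponding submatrices of $G$ have norm at most $\theta/4$.

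Fix $X$ with $\|X\|_F=1$. Write $GX=\sum_jB_j$, where $B_j$ keeps only row $j$. The $B_j$ are orthogonal and $\sum_j\|B_j\|_F^2=1$. Fewer than $\delta n$ of them have norm above $(\delta n)^{-1/2}$, and together these contribute at most $\theta/4$.

Sum over the remaining indices to define $F(\xi)=\|P_{\mathcal U}\sum_j\xi_jB_j\|_F$. This function is convex and $(\delta n)^{-1/2}$-Lipschitz. Orthogonality gives
$$\mathbb EF^2\le\sum_j\|P_{\mathcal U}B_j\|_F^2\le\frac{\dim\mathcal U}{\delta n}\le\frac\alpha\delta.$$
If $\alpha\le\delta\theta^2/64$, then (F2) gives $\Pr[F>\theta/4]\le e^{-\theta^2\delta n/512}$.

The maximum over $X$ is at most twice the maximum over a $1/2$-net, which can be chosen of size at most $5^{pm}$. A union bound finishes the proof for small $\alpha$. ∎

Next, a cell of moderate measure is very thin in only a few directions. If the conditioning directions avoid these, the conditional measure of the cell cannot greatly exceed its measure.

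**Proposition 2 (Sections of a cell).** *There is an absolute constant $C_0\ge1$ with the following property. For every convex $\mathcal C\subseteq\mathbb R^D$ and integer $k\ge2$, there is a subspace $\mathcal U(\mathcal C)$ of dimension at most $k$ such that*
$$\gamma(\mathcal C\mid H^\top w=r)\le C_0^M\,e^{2\|r\|^2}\,\gamma(\mathcal C)^{1-M/k}\tag{4}$$
*for all $M<k$, all $r\in\mathbb R^M$, and all $H\in\mathbb R^{D\times M}$ satisfying $\|H\|\le1$ and $\|P_{\mathcal U(\mathcal C)^\perp}Hx\|\ge\|x\|/2$ for every $x$.*

*Proof.* If $\gamma(\mathcal C)=0$, then $\mathcal C$ lies in a hyperplane. Let $\mathcal U(\mathcal C)$ be its normal line. The condition on $H$ keeps this line out of the column space of $H$, so the left side of (4) is zero.

Otherwise write $\gamma(\mathcal C)=e^{-B}$. Let $\nu=\gamma(\cdot\mid\mathcal C)$ have covariance $\Sigma$, with eigenvalues $\lambda_i$. Gaussians maximize entropy for a given covariance, so
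$$B=\mathrm{KL}(\nu\,\|\,\gamma)\ge\tfrac12\sum_i(\lambda_i-1-\log\lambda_i).$$
Every summand is nonnegative. Hence at most $k$ eigenvalues are smaller than $\lambda=e^{-1-2B/k}$. Let $\mathcal U(\mathcal C)$ be spanned by their eigenvectors. Then $H^\top\Sigma H\succeq(\lambda/4)I$.

Under $\nu$, the density $\psi$ of $H^\top w$, defined by integrating over sections, is log-concave by Prékopa's theorem. By (F3), $\psi(r)\le(2C\sqrt e)^Me^{BM/k}$. Under $\gamma$, the corresponding density satisfies $\psi_0(r)\ge(2\pi)^{-M/2}e^{-2\|r\|^2}$, because $I/4\preceq H^\top H\preceq I$. The left side of (4) equals $\gamma(\mathcal C)\psi(r)/\psi_0(r)$. ∎

The cell is chosen adaptively, so it is not independent of $s$. The next proposition handles this dependence. Write $\tau_t$ for the transcript after $t$ answers, and $P_s(\tau_t)$ for its probability or density.

**Proposition 3 (Stopping).** *Fix $\widehat A$ and any side information independent of $s$. Let $P_{\rm ref}$ be a sub-probability law on transcripts that does not depend on $s$. Attach to each $\tau_t$ a set $\mathrm{Bad}(\tau_t)$ containing at most a fraction $\mu$ of all sign vectors. Let $t^*$ be the first $t$ with $s\in\mathrm{Bad}(\tau_t)$. Then, for every $\Lambda>0$,*
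$$\Pr\bigl[t^*\le Q\ \text{ and }\ P_s(\tau_{t^*})\le\Lambda P_{\rm ref}(\tau_{t^*})\bigr]\le(Q+1)\Lambda\mu.$$

*Proof.* The contribution of $t^*=t$ is at most
$$2^{-n}\sum_s\int\mathbf 1[s\in\mathrm{Bad}(\tau_t)]\,\Lambda P_{\rm ref}(\tau_t)\,d\tau_t\le\Lambda\mu.$$
Sum over $0\le t\le Q$. ∎

We always let $\mathrm{Bad}(\tau_Q)$ consist of the sign vectors for which the output is $\varepsilon$-successful. Their fraction is at most $e^{-2\varepsilon^2n}$, and success implies $t^*\le Q$.

**Smoothed Answers.** Suppose a query splits the current cell into $R$ parts with Gaussian proportions $\pi_1,\ldots,\pi_R$. Take $\pi_i=1/R$ if the cell has measure zero. The *$\eta$-smoothed rule* answers $i$ with probability $(1-\eta)\pi_i+\eta/R\ge\pi_i^{1-\eta}R^{-\eta}$. It does not depend on $s$. After $t$ answers, it reaches a cell $\mathcal C$ with probability at least
$$\gamma(\mathcal C)^{1-\eta}R^{-\eta t}.\tag{5}$$

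### 4.2 Lower Bound for Gaussian Networks

**Theorem 1.** *For every $\varepsilon>0$ there is $c>0$ such that the following holds for the network oracle with $2\le R\le e^{cn}$. An attack making*
$$Q\le\frac{c\,n^2}{pm\log R}$$
*queries is $\varepsilon$-successful with probability at most $e^{-cn}$.*

*Proof.* Take $\alpha,\beta$ from Proposition 1 with $\theta=1/2$, and decrease $\beta$ so that $\beta\le2\varepsilon^2$. Put $k=\lfloor\alpha n\rfloor$.

Since $\|L\|_F^2$ is $\chi^2_{pm}$, there is a constant $\alpha'\le\alpha/4$ such that, whenever $pm\le\alpha'n$,
$$C_0^{pm}e^{2\|L\|_F^2}\le e^{\beta n/4}\tag{6}$$
except with probability $e^{-\Omega(n)}$. If $pm>\alpha'n$, then $Q\log R\le cn/\alpha'$, and (2) proves the theorem. Otherwise fix $\widehat A$ as in Proposition 1 and $L$ satisfying (6).

Let $H_s$ be the isometry $X\mapsto SGX$, so that $L=H_s^\top(W^\top)$. For $t<Q$, put $s$ in $\mathrm{Bad}(\tau_t)$ if $\|P_{\mathcal U(\mathcal C)}H_s\|>1/2$ for one of the $R$ cells $\mathcal C$ that the next answer can produce. Proposition 1 allows $\mu=Re^{-\beta n}$.

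Let $P_{\rm ref}$ follow the smoothed rule with $\eta=pm/k$. If $1\le t^*\le Q$, then $s\notin\mathrm{Bad}(\tau_{t^*-1})$, so Proposition 2 applies to the cell of $\tau_{t^*}$. By (4), (5) and (6),
$$P_s(\tau_{t^*})\le e^{\beta n/4}R^{pmQ/k}P_{\rm ref}(\tau_{t^*})\le e^{\beta n/2}P_{\rm ref}(\tau_{t^*})$$
for small $c$. This also holds trivially when $t^*=0$.

By Proposition 3, the overall success probability is at most $(Q+1)Re^{-\beta n/2}+e^{-\Omega(n)}$. This is at most $e^{-cn}$ for small $c$. ∎

### 4.3 Lower Bound with Independent Suffix Vectors

The preceding proof loses a factor $e^{\Theta(m)}$ in the likelihood ratio for every row of $W$. That is too much when an attacker makes a few queries to each of many suffix vectors, as voting does. We keep that argument for vectors queried $\Omega(n)$ times. For the earlier queries, we let the reference law guess a very rough real approximation of $s$.

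**Theorem 2.** *For every $\varepsilon>0$ there is $c>0$ such that the following holds for the independent-suffix oracle with $m\ge\log n$. An attack making*
$$Q\le\frac{c\,n^2}{m\log n}$$
*queries is $\varepsilon$-successful with probability $o(1)$.*

*Proof.* Take $\beta\le\min\{1,2\varepsilon^2\}$ valid in Proposition 1 for $\theta=1/2$, and put $\rho=8/\beta$. Take $\alpha<1$ valid for both $\theta=1/2$ and $\theta=1/(4\rho)$. Put $k=\lfloor\alpha n/2\rfloor$.

If $m>k/2$, use (2). Otherwise fix $\widehat A$ satisfying both instances of Proposition 1, with $p=1$, and
$$\kappa:=\max_j\|g_j\|^2=O(m/n).$$
This last bound holds with high probability by (F1), because $m\ge\log n$.

*Step 1: A stronger oracle.* Number the suffix vectors in order of first use, so that $q\le Q\le n^2$. Reveal every $\ell_q=G^\top Sw_q$. These are independent standard Gaussians, independent of $s$.

For the first $k$ queries to $w_q$, reveal $\langle w_q,|Gx|\rangle$ exactly. By (3), this determines the label. After Gram–Schmidt, each such query is a unit vector orthogonal to the earlier ones for this $q$. A redundant query is replaced by any new orthogonal direction. Later queries to $w_q$ return only the label.

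The transcript for $w_q$ then has three parts:

- a matrix $U_q$ with $k_q\le k$ orthonormal columns;
- the exact answers $y_q=U_q^\top w_q$;
- a convex cell $\mathcal C_q\subseteq\mathrm{col}(U_q)^\perp$ containing the remaining component of $w_q$.

Dropping the index $q$, define
$$V=U^\top SG,\quad H=(I-UU^\top)SG,\quad r=\ell-V^\top y,$$
$$M=(I-V^\top V)^{-1},\quad d=Mr.$$
Then $H^\top w=r$ and $H^\top H=M^{-1}$. Let $\phi(y\mid\ell;V)$ be the density of $N(V\ell,I-VV^\top)$. As long as every $\|V_q\|<1$, the chain rule gives
$$P_s(\tau)=\prod_q\phi(y_q\mid\ell_q;V_q)\;\gamma(\mathcal C_q\mid H_q^\top w=r_q).\tag{7}$$

For $t<Q$, put $s$ in $\mathrm{Bad}(\tau_t)$ if $\|P_{\mathcal U}SG\|>1/2$, where $\mathcal U$ depends on the next query. For an exact query, it is the column space of the enlarged $U_q$. For a label query, it is $\mathrm{col}(U_q)\oplus\mathcal U(\mathcal C)$ for either of the two possible next cells. These spaces have dimension at most $2k$, so $\mu=2e^{-\beta n}$ is admissible.

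From now on, the transcript is stopped at time $\min\{t^*,Q\}$. Thus every $\|V_q\|\le1/2$, and Proposition 2 applies to every cell produced by label queries.

*Step 2: Two estimates under the true law.* Fix $s$. Consider a new exact query $u$, and put $v=G^\top Su$. Given the past, its answer $y'$ is Gaussian with mean $v^\top d$ and variance $1-v^\top Mv$. By the Sherman–Morrison formula, the updated values satisfy
$$M_+-M=\frac{Mvv^\top M}{1-v^\top Mv},\qquad d_+-d=-\frac{Mv\,(y'-v^\top d)}{1-v^\top Mv}.$$
So $d$ has conditionally centered Gaussian increments with covariance $M_+-M$. Initially $d=\ell\sim N(0,I)$ and $M=I$.

It follows that $\langle g_j,d\rangle$ is a martingale with conditionally Gaussian increments and total conditional variance $g_j^\top Mg_j\le4\kappa/3$. The exponential martingale bound gives $\Pr[\langle g_j,d\rangle^2>12\kappa\log n]\le2n^{-9/2}$. Hence, with high probability,
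$$\langle g_j,d_q\rangle^2\le12\kappa\log n\quad\text{for all }j,q.\tag{8}$$

Next, put $\lambda=(I-VV^\top)^{-1}(y-V\ell)$. The quantity $\langle\lambda,y-V\ell\rangle$ is at least $\frac34\|\lambda\|^2$. It also equals the sum, over the exact answers, of their squared deviations from their conditional means, each divided by its conditional variance. Its sum over $q$ therefore has expectation at most $Q$. By Markov's inequality, with high probability,
$$\sum_q\|\lambda_q\|^2\le Q\log n.\tag{9}$$

*Step 3: The reference law.* Draw $z$ uniformly from $[-\rho-1,\rho+1]^n$. Generate exact answers from the successive conditionals of $\phi(y_q\mid\ell_q;V_q')$, where $V_q'=U_q^\top\mathrm{diag}(z)G$. These densities are consistent as columns are appended to $U_q$. Abort if some $\|V_q'\|\ge1$.

Answer label queries by the smoothed rule on $\mathcal C_q$, with $R=2$ and $\eta=m/k$. Averaging over $z$ defines a sub-probability law $P_{\rm ref}$ that does not depend on $s$.

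*Step 4: Comparing the exact answers.* Fix $s$ and a stopped transcript satisfying (8) and (9). Restrict the average to $z=s+\xi$ with $\xi\in[-\rho,\rho]^n$. This cube has prior mass $(\rho/(\rho+1))^n\ge e^{-n/\rho}$.

On this cube, $V_q'=V_q+E_q$ with $E_q=U_q^\top\mathrm{diag}(\xi)G$. Let $\Xi$ be the event that every $\|E_q\|\le1/4$. It is invariant under $\xi\mapsto-\xi$. By Proposition 1 and a union bound, it has probability at least $1/2$ for uniform $\xi$.

For one suffix vector, put
$$\Gamma=\begin{pmatrix}I&V\\V^\top&I\end{pmatrix},\qquad\Delta=\begin{pmatrix}0&E\\E^\top&0\end{pmatrix},\qquad\omega=\Gamma^{-1}\begin{pmatrix}y\\\ell\end{pmatrix}=\begin{pmatrix}\lambda\\d\end{pmatrix}.$$
The value $\phi(y\mid\ell;V)$ is the $N(0,\Gamma)$ density at $(y,\ell)$, divided by a factor depending only on $\ell$. On $\Xi$ we have $\Gamma+\Delta\succeq I/4$. Concavity of $\log\det$ and the identity
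$$(\Gamma+\Delta)^{-1}=\Gamma^{-1}-\Gamma^{-1}\Delta\Gamma^{-1}+\Gamma^{-1}\Delta(\Gamma+\Delta)^{-1}\Delta\Gamma^{-1}$$
give
$$\log\frac{\phi(y\mid\ell;V)}{\phi(y\mid\ell;V+E)}\le\tfrac12\mathrm{tr}(\Gamma^{-1}\Delta)-\tfrac12\omega^\top\Delta\omega+2\|Ed\|^2+2\|E^\top\lambda\|^2.\tag{10}$$

The first two terms on the right are linear in $\xi$, so they have mean zero given $\Xi$. Let $u_j$ be row $j$ of $U$. Before conditioning on $\Xi$,
$$\mathbb E_\xi\|Ed\|^2\le\rho^2\sum_j\|u_j\|^2\langle g_j,d\rangle^2\le12\rho^2\kappa\,k_q\log n,$$
$$\mathbb E_\xi\|E^\top\lambda\|^2\le\rho^2\sum_j(U\lambda)_j^2\|g_j\|^2\le\rho^2\kappa\|\lambda\|^2.$$
Conditioning at most doubles these expectations. By (9) and $\sum_qk_q\le Q$, the sum of (10) over $q$ has conditional mean at most $52\rho^2\kappa Q\log n$. Jensen's inequality now shows that the exact-answer factor of $P_{\rm ref}$ is at least
$$\tfrac12\exp\bigl(-n/\rho-52\rho^2\kappa Q\log n\bigr)\prod_q\phi(y_q\mid\ell_q;V_q).\tag{11}$$

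*Step 5: Comparing the label answers.* At most $Q/k$ suffix vectors receive a label query. For each of them, (8) gives
$$\|r\|^2\le\|d\|^2=\sum_j\langle g_j,d\rangle^2=O(m\log n).$$
The label factors of $P_{\rm ref}$ do not depend on $z$. By (4) and (5), the product of the label factors in (7) exceeds them by a factor of at most
$$\bigl(C_0^me^{O(m\log n)}\bigr)^{Q/k}\,2^{mQ/k}=e^{O(Qm\log n/k)}.$$

Combining this with (11), we obtain, with high probability and for small $c$,
$$\log\frac{P_s(\tau)}{P_{\rm ref}(\tau)}\le\log2+\frac{\beta n}8+O_\varepsilon\Bigl(\frac{Qm\log n}n\Bigr)\le\frac{\beta n}2.$$
Proposition 3 bounds the success probability by $o(1)+2(Q+1)e^{-\beta n/2}=o(1)$. ∎

**Varying Control Spaces.** In a deep layer, the attacker locally reaches only a subspace of the layer's inputs, called the *control space* in [20]. Suppose that the layer has any number of inputs and that there are at most $n^2$ suffix vectors. Let each be available on its own $m$-dimensional subspace, fixed independently of the weights.

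Each $q$ then has its own matrix $G_q$, obtained from an $n\times m$ Gaussian matrix. A union bound gives Proposition 1 and the bound on $\kappa$ for all $G_q$ at once. The proof never uses that these matrices are equal. Theorem 2 therefore also holds in this variant, with $m$ the dimension of the control spaces.

## 5 Matching Attacks: Combining Normal Alignment with Line Probing

Throughout this section, $\log^3n\le m\le n$.

### 5.1 Measuring Derivatives without Recovering Normals

Let $f(x)=\langle w,\mathrm{ReLU}(Ax)\rangle$, where the label says whether $f(x)>0$. Write $w(i)$ for the entries of $w$. Let $J$ be a set of one or two neurons. Choose orthonormal $u,v$ orthogonal to their signatures, as a function of those signatures only. Every neuron of $J$ is critical along the line $x(t)=u+tv$.

**Definition 4 (Regular line).** Put $\zeta=n^{-8}$. The line is *regular* if:

1. $\|a_i\|\le n$ and $|w(i)|\le n$ for all $i$;
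2. for every $i\notin J$, we have $|\langle a_i,v\rangle|\ge\zeta$, and $|f|\ge\zeta$ at the point of the line where neuron $i$ is critical;
3. every linear piece of $t\mapsto f(x(t))$ has slope at least $\zeta$ in absolute value.

**Proposition 4.** *For Gaussian $w$ independent of $A$, the line is regular with probability $1-O(n^{-7})$. With probability $1-e^{-\Omega(n)}$, at least $n/16$ neurons are strictly active at every nonzero point of $\mathrm{span}(u,v)$.*

*Proof.* The projections of the $a_i$, $i\notin J$, onto this plane are independent standard Gaussians. Divide the plane into eight $45^\circ$ sectors, starting from $v$. Since $e^{-1/2}/8>1/16$, each sector contains at least $n/16$ projections of norm at least one, except with probability $e^{-\Omega(n)}$.

The sector containing $x$ supplies $n/16$ neurons with $\langle a_i,x\rangle\ge\|x\|/\sqrt2$. The half-plane of neurons active at $x$ contains three consecutive sectors. One of these is adjacent to $v$ or $-v$, and it supplies $n/16$ active neurons with $|\langle a_i,v\rangle|\ge1/\sqrt2$.

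Given $A$, all values of $f$ and all slopes in Definition 4 are therefore Gaussians of variance at least one. Each $\langle a_i,v\rangle$ with $i\notin J$ is standard Gaussian. A union bound over these $O(n)$ quantities gives failure probability $O(n\zeta)$. Condition 1 fails with exponentially small probability. ∎

**Proposition 5 (Probing).** *Suppose that the line is regular and that $v$ and $-v$ have different labels. Bisection on $|t|\le n^{21}$ converges to a zero $x^*$ of $f$. For any unit vector $\delta$ and any $b\ge1$, the ratio $D_\delta f(x^*)/D_vf(x^*)$ can be found within $2^{-b}$ by this bisection and one more, using $O(b+\log n)$ queries.*

*Proof.* The function $f$ is $n^3$-Lipschitz, and all breakpoints satisfy $|t|\le n/\zeta$. The two outer pieces have slopes $f(v)$ and $-f(-v)$. Hence $x(\pm n^{21})$ have the labels of $\pm v$, and bisection converges to a zero $x^*=x(t_0)$.

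Every breakpoint is at distance at least $\zeta/n^3$ from $t_0$. Thus no neuron outside $J$ changes state in the open ball of radius $r_0=\zeta^2/n^4$ around $x^*$. In this ball, for $h\ge0$,
$$f(x^*+h\delta+tv)=h\,D_\delta f+t\,D_vf.$$

Take $h=r_0\zeta/(8n^3)$. On the shifted line $x(t)+h\delta$, the zero moves to
$$t_1=t_0-h\,D_\delta f/D_vf,\qquad|t_1-t_0|\le r_0/8.$$
Locate $t_0$ within $h2^{-b-1}$. Then locate $t_1$ to the same accuracy, searching within $r_0/2$ of the first estimate. The difference of the two estimates, divided by $h$, gives the ratio. ∎

### 5.2 Normal Alignment with Three Binary Searches per Vote

The denominator $D_vf$ is the same on both sides of the critical hyperplane, so probing decides (1). For neuron $j$, fix a line with $J=\{j\}$. Let $T=\lceil C_1(n/m)\log n\rceil$ for a large constant $C_1$. For each of $w_1,\ldots,w_T$, proceed as follows.

- *Step 1:* Query $v$ and $-v$. Abstain if their labels agree.
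- *Step 2:* Locate the dual point $x^*$, and probe $\delta=e_j$ and $\delta=-e_j$ to accuracy $n^{-8}$.
- *Step 3:* Vote for the side with the larger absolute ratio.

Output the majority vote.

**Theorem 3.** *For the independent-suffix oracle with $\log^3n\le m\le n$, this attack recovers all signs with high probability. It uses $O((n^2/m)\log^2n)$ queries and polynomially many arithmetic operations.*

*Proof.* The costs follow from Proposition 5. The votes share the matrix $A$ and are not independent, so we bound their conditional means.

Fix $j$ and let $e=a_j/\|a_j\|$ be the true active direction. Write $a_i=\theta_ie+a_i^\perp$ for $i\ne j$. Condition on $s$, $a_j$ and all $a_i^\perp$. Except with probability $O(n^{-2})$, we have $\|a_j\|\ge\sqrt m/2$ and the activity statement of Proposition 4 holds. The vector $\theta\in\mathbb R^{n-1}$ remains standard Gaussian, and it affects no label in $\mathrm{span}(u,v)$.

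Let $\widetilde w_q$ be $w_q$ with entry $j$ removed and with zeros at the neurons not strictly active at the limit of the bisection. Put $\widetilde w_q=0$ on abstention. This vector depends on neither $\theta$ nor $w_q(j)$. Set
$$Y_q=\langle\theta,\widetilde w_q\rangle,\qquad Z_q=w_q(j)\|a_j\|.$$
On a regular line, $D_ef=Y_q+Z_q$ and $D_{-e}f=-Y_q$. Define the ideal vote by $X_q=\mathrm{sgn}(|Y_q+Z_q|-|Y_q|)$, with $X_q=0$ on abstention.

A vote that is cast is correct whenever $|Z_q|>2|Y_q|$. Otherwise, symmetry of $Z_q$ makes it a fair coin. So the conditional mean of $X_q$ is the conditional probability that a vote is cast and $|Z_q|>2|Y_q|$.

Condition on $w_1,\ldots,w_{q-1}$ and $Y_1,\ldots,Y_{q-1}$. Let $P$ project onto the span of $\widetilde w_1,\ldots,\widetilde w_{q-1}$. Then $P\theta$ is known, while $(I-P)\theta$ is still standard Gaussian on the complement. A $\chi^2$ bound gives $\|P\theta\|^2\le2T$ for all $q$ at once, except with probability $n^{-2}$. Suppose this inequality holds at the current step.

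The line has at most $n$ activation patterns, each with at least $n/16$ active neurons. Also $T=O(n/\log^2n)$. Gaussian tail bounds and a union bound over the patterns show that, except with conditional probability $o(1)$, any vote that is cast has
$$n/20\le\|\widetilde w_q\|^2\le2n,\qquad\|P\widetilde w_q\|^2\le n/40,\qquad|\langle P\theta,\widetilde w_q\rangle|\le\sqrt n.$$

The values $f(v)$ and $f(-v)$ involve disjoint nonempty sets of entries of $w_q$, so a vote is cast with probability $1/2$. Thus, with probability at least $1/3$, a vote is cast and $Y_q$ is conditionally Gaussian, with mean at most $\sqrt n$ in absolute value and variance in $[n/40,2n]$.

In that case $|Y_q|\le\sqrt m/4$ with probability $\Omega(\sqrt{m/n})$. Independently, $|Z_q|>\sqrt m/2$ with constant probability. The conditional mean of $X_q$ is therefore at least $c_1\sqrt{m/n}$, for an absolute constant $c_1>0$. For large $C_1$, Azuma's inequality gives
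$$\Pr\Bigl[\sum_qX_q\le0\Bigr]\le e^{-c_1^2Tm/(8n)}+O(n^{-2})=O(n^{-2}).$$

It remains to compare the ideal and computed votes. The gap between $|Y_q+Z_q|$ and $|Y_q|$ equals $\min\{|Z_q|,|Z_q+2Y_q|\}$. It is at least $n^{-4}$, except with probability $O(n^{-4})$. Since $|D_vf|\le n^3$ on a regular line, accuracy $n^{-8}$ then suffices. A union bound over the $n$ neurons and at most $n^2$ votes completes the proof. ∎

### 5.3 Tightness for Two-Class Networks

With one suffix vector there are no fresh draws to vote with. The same order of queries can instead be spent on precision.

**Theorem 4.** *For a Gaussian network $m$-$n$-$2$ with zero biases and $\log^3n\le m\le n$, all signs can be recovered with high probability from $O(n^2/m+n\log n)$ label queries, using $2^n\mathrm{poly}(n)$ arithmetic operations.*

*Proof.* The margin is a multiple of $f$ with $w=(W_2-W_1)/\sqrt2$. Put $\bar w_j=w(j)\|a_j\|$. Then
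$$2f(x)=\sum_j\bar w_j|\langle e_j,x\rangle|+\langle\ell,x\rangle,\qquad\ell=\sum_js_j\bar w_je_j.$$

*Step 1: Finding lines that cross the boundary.* Let $o_1,\ldots,o_m$ be the standard basis. We claim that, with high probability, some $i\le\log n$ has $f(o_i)>\sqrt n$ and $f(-o_i)<-\sqrt n$.

Put $O_i=(f(o_i)-f(-o_i))/\sqrt n$ and $E_i=(f(o_i)+f(-o_i))/\sqrt n$. It suffices that $O_i>|E_i|+2$. These variables are jointly Gaussian given $A$. For any fixed number $N$ of indices, their covariances converge by the law of large numbers. In the limit, the $O_i$ are independent standard Gaussians, independent of all the $E_i$, and each $E_i$ has variance one.

For any $B>0$, at least half of the limiting $|E_i|$ are at most $B$, except with probability $2/B^2$. The limiting failure probability is thus at most $2/B^2+\Phi(B+2)^{N/2}$, where $\Phi$ is the normal distribution function. Letting $N$ and then $B$ grow proves the claim.

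For each $J=\{1,j\}$ with $j\ge2$ and each $i\le\log n$, project $o_i$ onto the orthogonal complement of the two signatures. With high probability, all these projections move $o_i$ by $O(\sqrt{(\log n)/m})$, and $\|A\|\le3\sqrt n$.

Given $A$, the resulting changes in $f(\pm o_i)$ are centered Gaussians with standard deviation $O(\sqrt{n(\log n)/m})$. With high probability, all of them are $O(\sqrt n\log n/\sqrt m)=o(\sqrt n)$. So for every $J$, one of the normalized projections $v$ has different labels at $\pm v$. Testing all candidates takes $O(n\log n)$ queries. By Proposition 4, all candidate lines are regular with high probability.

*Step 2: Measuring the coefficients.* At the zero $x^*$ found for $J=\{1,j\}$,
$$D_\delta f+D_{-\delta}f=\bar w_1|\langle e_1,\delta\rangle|+\bar w_j|\langle e_j,\delta\rangle|.$$
Take $\delta$ in $\mathrm{span}(e_1,e_j)$, first orthogonal to $e_j$ and then orthogonal to $e_1$. Four probes give $\bar w_1/D_vf$ and $\bar w_j/D_vf$, and hence $\bar w_j/\bar w_1$.

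At the zero for $J=\{1,2\}$, we also have
$$D_\delta f-D_{-\delta}f=\langle\ell,\delta\rangle+\sum_{i\notin J}\bar w_i\,\mathrm{sgn}\langle e_i,x^*\rangle\,\langle e_i,\delta\rangle.$$
The signs in this sum can be read from the computed approximation of $x^*$. Probing $\pm o_1,\ldots,\pm o_m$ therefore gives $\ell/\bar w_1$.

With high probability, every $|w(j)|\ge n^{-2}$, every $\|a_j\|\ge1$, and $|\langle e_1,e_j\rangle|\le1/2$ for $j\ge2$. All divisors above are then at least $n^{-O(1)}$ in absolute value, and all quantities are at most $n^{O(1)}$. Thus $O(n(b+\log n))$ queries determine the residual
$$\mathrm{res}(z)=\Bigl\|\ell-\sum_jz_j\bar w_je_j\Bigr\|\Big/|\bar w_1|$$
within $2^{-b}n^{O(1)}$, simultaneously for all $z\in\{\pm1\}^n$.

*Step 3: Identifying the signs.* We have $\mathrm{res}(s)=0$. For $z\ne s$, the vector inside the norm equals $2\sum_{j:z_j\ne s_j}w(j)a_j$. Given $w$ with all $|w(j)|\ge n^{-2}$, its $m$ coordinates are independent Gaussians with standard deviation at least $n^{-2}$.

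Its norm is therefore below $n^{-2}4^{-n/m}$ with probability at most $4^{-n}$. By a union bound, with high probability every wrong $z$ has residual at least $n^{-4}4^{-n/m}$. Taking $b=2n/m+O(\log n)$ and minimizing the computed residual returns $s$. ∎

## 6 Conclusion

For two-class Gaussian networks with one hidden layer and $\log^3n\le m\le n/\log n$, hard-label sign recovery costs $\Theta(n/m)$ queries per neuron. An unlimited supply of independent Gaussian suffix vectors lowers this cost by at most a logarithmic factor. In that model, Normal Alignment with line probing runs in polynomial time and is optimal within a factor $O(\log^3n)$.

These bounds concern the true signs of random layers. They do not cover trained weights, and they do not rule out cheaper approximate imitation of a classifier. It remains open whether the bound of Theorem 2 holds when the suffix is itself a wide Gaussian network.
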